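\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[]{Greedy Wasserstein Minimization\\ Repairs Every Point Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We are given $m$ arbitrary points in a convex body and may add $k$ more, with the aim of bringing the empirical measure of all $n=m+k$ points close to a positive Lipschitz density in the Wasserstein distance $W_2$. We show that adding the points greedily, one at a time, is essentially as good as placing all of them optimally. In every dimension $d\geq 2$,
$$W_2(\mbox{greedy completion})\leq W_2(\mbox{best completion})+C\,(k/n)^{\alpha}\,n^{-1/d},$$
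where $C$ and $\alpha>0$ do not depend on $m$, $k$ or the given points. In particular, the ratio of the two distances is bounded. On the unit interval no sequential rule has a bounded ratio. There we show that the squared $L^2$-discrepancy of the greedy completion exceeds the optimum by at most $1+(\log k)/12$.
\end{abstract}
\maketitle

\section{Introduction and Main Results}

\subsection{Motivation.}
Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior, and let $\mu$ be a probability measure on $\Omega$ with a strictly positive Lipschitz density $f$. Take any points $x_1,\dots,x_m\in\Omega$, where repetitions and $m=0$ are allowed, and continue the list by
\begin{equation}\label{greedy}
x_j\in\arg\min_{x\in\Omega}\ W_2\left(\frac1j\sum_{i=1}^{j-1}\delta_{x_i}+\frac{\delta_x}{j},\ \mu\right),\qquad j>m.
\end{equation}
Ties may be broken in any way. Steinerberger \cite{stein} introduced this rule for Lebesgue measure on $[0,1]$. In one of his experiments he started from 50 random points, and after 50 greedy steps their clusters and gaps were no longer visible. This paper is about that ability to repair a bad set.

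A convergence rate whose constant depends on the initial set cannot explain the experiment, since it says nothing when $n$ is comparable to $m$. Nor can every set be repaired quickly: if the $m$ initial points coincide, no choice of $m$ further points gives a small distance. The right question is whether the greedy rule repairs \emph{as much as can be repaired}. We therefore compare
$$w_n=W_2\left(\frac1n\sum_{i=1}^n\delta_{x_i},\mu\right)$$
with
$$\opt_n=\min_{z_{m+1},\dots,z_n\in\Omega}W_2\left(\frac1n\sum_{i=1}^m\delta_{x_i}+\frac1n\sum_{i=m+1}^n\delta_{z_i},\mu\right).$$
The competitor knows the budget $k=n-m$ and places all $k$ points at once. The greedy rule does not know $k$ and never moves a point.

\subsection{Optimal repair.}
In dimension at least two, these advantages are worth very little.

\begin{theorem}\label{thm1}
Let $d\geq2$. There are $\alpha=\alpha(d)>0$ and $C=C(\Omega,f)$ such that, for every initial list $x_1,\dots,x_m$, every greedy continuation and every $n=m+k>m$,
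$$w_n\leq\opt_n+\,C\left(\frac kn\right)^{\alpha}n^{-1/d}.$$
\end{theorem}

Every measure with at most $n$ atoms has distance at least $c\,n^{-1/d}$ from $\mu$. Hence
$$1\leq\frac{w_n}{\opt_n}\leq1+C'\left(\frac kn\right)^\alpha\leq 1+C'.$$
Thus a single greedy sequence is optimal up to a constant for all budgets at once, whatever the initial set. The ratio tends to $1$ if $k=o(n)$. It also tends to $1$ if $n^{1/d}\opt_n\to\infty$, that is, whenever the budget is too small for a full repair. The case $m=0$ gives the optimal rate $w_n\leq Cn^{-1/d}$, with no logarithm in the plane.

\subsection{The unit interval.}
Let $\mu$ be Lebesgue measure on $[0,1]$. Then
$$n^2w_n^2=\int_0^1\big(\#\{i\leq n:x_i\leq x\}-nx\big)^2\,dx$$
is the squared $L^2$-discrepancy, and \eqref{greedy} produces the sequences of Kritzinger \cite{kritz}; see \cite{stein}.

\begin{theorem}\label{thm2}
For every initial list in $[0,1]$, every greedy continuation and every $n=m+k>m$,
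$$n^2w_n^2\leq n^2\opt_n^2+\frac{\log k}{12}+1.$$
\end{theorem}

The order $\log k$ cannot be improved by any sequential rule. For $m=0$ we have $n^2\opt_n^2=1/12$, while Roth's theorem \cite{roth} implies that every sequence has $n^2w_n^2\geq c\log n$ infinitely often (see also \cite{graham}). So the greedy rule has a bounded ratio exactly in those dimensions in which some rule does.

Theorem \ref{thm2} also gives $\limsup n^2w_n^2/\log n\leq1/12=0.083\ldots$ for every fixed initial set. For the symmetrized van der Corput sequence this limit superior lies between $0.089$ and $0.103$ by a result of Faure \cite{faure}. Kritzinger \cite[Conjecture 1]{kritz} conjectured that the greedy constant is the smaller one.

\subsection{Random initial points.}
We can now account for the experiment.

\begin{corollary}
Let $\mu$ be Lebesgue measure on $[0,1]^d$, let $x_1,\dots,x_m$ be independent and uniform, and let $\delta>0$. For all $n\geq(1+\delta)m$, the greedy continuation satisfies
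$$\mathbb E\,n^2w_n^2\leq\frac{\log n}{12}+C_\delta\quad(d=1),\qquad\mathbb E\,w_n^2\leq C_{\delta,d}\,n^{-2/d}\quad(d\geq2).$$
\end{corollary}

Enlarging a random sample by any fixed percentage thus lowers its $L^2$-discrepancy on the interval from order $\sqrt m$ to $O(\sqrt{\log m})$. In the square it removes the logarithm of Ajtai, Koml\'os and Tusn\'ady \cite{akt}.

\subsection{The cheap set.}
Each greedy point is optimal when it arrives, but it has to be judged at the later time $n$. Think of the Kantorovich potential at time $j$ as a price for the mass of $\mu$. We show that $x_j$ can turn out to be a costly choice only if, at time $j$, a substantial amount of mass was much cheaper than the mass near $x_j$.

Such mass may exist, because a whole point cannot profit from a narrow well in the price. For arbitrary initial data there is no regularity theory that excludes these wells. We use only that the potential is convex after adding $|y|^2$, and reroute mass through convex level sets by means of an entropy inequality. This shows that the cheap set carries mass at most about $Q^d$, where $Q\sim n/(n-j)$ (Lemma \ref{basic}). The Main Lemma improves this to an arbitrarily small power of $Q$, provided that $x_j$ has enough earlier points around it. Points that lack such neighbours are either few or leave holes that are still visible in $w_n$.

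\subsection{Related Results.}
Kritzinger \cite{kritz} proved $n^2w_n^2=O(n)$ on the interval. Steinerberger \cite{stein} bounded the integrated discrepancy by $2n^{1/3}$ for infinitely many $n$, and Cl\'ement \cite{clement} studied these sequences numerically. The work closest to Theorem \ref{thm2} is due to Denkta\c s \cite{denktas}. For the analogous rule on the circle he obtains the optimal orders of the $L^2$- and arc discrepancy from any initial list. His bounds depend on that list, and he notes that it need only enter additively. He also points to a counterpart of his chord estimate for Kritzinger's sequence. We therefore make no claim to the order $\log n$ for a fixed initial set. What Theorem \ref{thm2} adds is the comparison with the best completion, uniformly in the initial set, and its proof is different.

In higher dimensions, Brown and Steinerberger \cite{brown} showed that greedy minimization of the Green energy has the optimal $W_2$ rate for $d\geq3$, with a logarithmic loss for $d=2$. Gwozdz \cite{gwozdz} gave a digital sequence in the cube with the optimal rate for all $d\geq2$. Luschgy and Pag\`es \cite{luschgy} proved optimal rates for greedy quantization, where the weights of the points are free. Kawano, Koide and Otaki \cite{kawano} use submodularity to analyse greedy augmentation for a partial transport cost. This guarantees a fixed fraction of the possible \emph{improvement}, which gives no bound for the ratio of the remaining errors. We know of no earlier bound for $w_n/\opt_n$ that is uniform in the initial set.

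We borrow partial transport from Caffarelli and McCann \cite{cm}, the interpolation of transport plans from McCann \cite{mccann}, and the use of sections in place of balls from the theory of the Monge--Amp\`ere equation \cite{cg}. The entropy inequality in Lemma \ref{entropy} goes back to Bobkov and Ledoux \cite{bl}; we follow the transport proof in \cite{cordero}.

\section{Proofs}
In \S2.1 we split the loss into contributions of single points. \S2.2 and \S2.3 extract information from one greedy step, \S2.4 bounds the cheap set, and \S2.5 bounds the contribution of one point. Theorem \ref{thm1} follows in \S2.6. Theorem \ref{thm2} is proved independently in \S2.7, and the Corollary in \S2.8.

Until the end of \S2.6 we assume $d\geq2$ and rescale so that $\Omega$ has diameter $1$. The constants $c,C>0$ depend only on $\Omega$ and $f$. We write $f_0=\min f$ and $\nu_j=\sum_{i\leq j}\delta_{x_i}$. A \emph{plan} is a nonnegative measure $\pi$ on $\Omega\times\Omega$; it goes from its first marginal $\pi_1$ to its second marginal $\pi_2$.

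\subsection{Partial transport.}
Fix $n$ and put
$$T(\nu)=\min\left\{\int|x-y|^2d\pi:\ \pi_1=\nu,\ \pi_2\leq n\mu\right\},\qquad\Delta_j=T(\nu_j)-T(\nu_{j-1}).$$
Then $0\leq\Delta_j\leq1$, $T(\nu_n)=nw_n^2$ and $T(\nu_m)\leq n\opt_n^2$. Therefore
\begin{equation}\label{tele}
n(w_n^2-\opt_n^2)\leq nw_n^2-T(\nu_m)=\sum_{j=m+1}^n\Delta_j.
\end{equation}
We will bound $\Delta_j$ by a maximum principle that tolerates an exceptional set.

\begin{lemma}\label{compare}
Let $K>0$ and $L\geq0$. Let $\Phi$ be a function on $\{x_1,\dots,x_j\}$ and $P$ a continuous function on $\Omega$ such that
$$r(x,y):=|x-y|^2+P(y)-\Phi(x)\geq0.$$
Let $\pi$ be a plan with $\pi_1=\nu_j+K\delta_{x_j}$ and $\pi_2\leq n\mu$. If $\pi_2(\{P<\Phi(x_j)-L\})\leq K/2$, then
$$\Delta_j\leq L+\frac2K\int r\,d\pi.$$
\end{lemma}

\begin{proof}
Let $\pi^*$ be optimal for $T(\nu_j)$. Apply Kantorovich duality after adding a dummy source with mass $n-j$ and cost zero. This gives functions $\psi$ and $q\geq0$ such that $\psi(x)-q(y)\leq|x-y|^2$, with equality $\pi^*$-almost everywhere, and $\pi_2^*=n\mu$ on $\{q>0\}$. By weak duality,
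$$T(\nu_{j-1})\geq\int\psi\,d\nu_{j-1}-n\int q\,d\mu=T(\nu_j)-\psi(x_j).$$
So $\Delta_j\leq\psi(x_j)$, and we may assume that $\ell=\psi(x_j)-L$ is positive.

Put $a=\Phi-\psi$ and $b=P-q$. Then $b(y)-a(x)\leq r(x,y)$ everywhere, and $b(y)\geq a(x)$ for $\pi^*$-almost all $(x,y)$. The function $\chi(t)=\min\{\ell,(a(x_j)+\ell-t)_+\}$ is nonincreasing and $1$-Lipschitz. Hence
$$K\ell+\int\chi(b)\,d\pi_2^*\leq K\ell+\int\chi(a)\,d\nu_j=\int\chi(a)\,d\pi_1\leq\int\chi(b)\,d\pi_2+\int r\,d\pi.$$
On $\{q>0\}$ we have $\pi_2\leq\pi_2^*$. On $\{q=0\}$, the function $\chi(b)$ vanishes unless $P<\Phi(x_j)-L$. It follows that $K\ell\leq K\ell/2+\int r\,d\pi$.
\end{proof}

\subsection{The state after a greedy step.}
Fix $j>m$ and translate so that $x_j=0$. Write an optimal plan from $\nu_j$ to $j\mu$ as $\sum_{i\leq j}\delta_{x_i}\otimes\gamma_i$, where the $\gamma_i$ are probability measures. By duality there are numbers $\phi(x_i)$ such that the maximum in
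$$p(y)=\max_{i\leq j}\big(\phi(x_i)-|x_i-y|^2\big),\qquad y\in\mathbb R^d,$$
is attained by $x_i$ on $\supp\gamma_i$. The maximizing location $X(y)$ is unique for almost every $y$, and the optimal plan is $(X,\id)_\#(j\mu)$. For all $x\in\Omega$ set
$$\phi(x)=\min_{y\in\Omega}\big(|x-y|^2+p(y)\big),\qquad u_x(y)=|x-y|^2+p(y)-\phi(x).$$
This agrees with the given values $\phi(x_i)$, and $\phi\leq p$ on $\Omega$. Each $u_x$ is convex and $2$-Lipschitz, and its minimum over $\Omega$ is $0$. The functions $u_{x_i}$ are nonnegative on all of $\mathbb R^d$. Moreover $u_x(y)=u_0(y)-2x\cdot y+\mathrm{const}$, so that for almost every $y\in\Omega$
\begin{equation}\label{bregman}
u_{X(y)}(z)=u_x(z)-u_x(y)-\nabla u_x(y)\cdot(z-y).
\end{equation}
The \emph{excess} of a plan $\pi$ is $\int u_x(y)\,d\pi(x,y)$. Its cost equals its excess plus $\int\phi\,d\pi_1-\int p\,d\pi_2$.

The \emph{section} of $x$ at height $t>0$ and its \emph{size} are
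$$Z_x(t)=\{y\in\Omega:u_x(y)\leq t\},\qquad V_x(t)=jf_0|Z_x(t)|.$$
The size is comparable to $j\mu(Z_x(t))$. Let $\sigma_x^t$ be the uniform probability measure on $Z_x(t)$. Shrinking $Z_x(t)$ by a factor $\theta\leq1$ towards a zero of $u_x$ in $\Omega$ gives a subset of $Z_x(\theta t)$. Thus
\begin{equation}\label{doubling}
V_x(t)/t^d\quad\mbox{is nonincreasing in }t.
\end{equation}

\begin{lemma}\label{neigh}
Let $N_j(\rho)=\#\{i\leq j:|x_i-x_j|\leq\rho\}$. Then $u_0(0)=0$ and $V_0(8\rho^2)\geq cN_j(\rho)$.
\end{lemma}

\begin{proof}
Let $b_i\in\Omega$ be the barycenter of $\gamma_i$. Moving $x_j$ to $b_j$ cannot lower the cost, so $b_j=0$. Since $u_0$ vanishes on $\supp\gamma_j$, convexity gives $u_0(0)=0$.

For $i<j$, give $\gamma_j$ to $x_i$, move $x_j$ to $b_i$, and give it $\gamma_i$. The cost changes by $|x_i|^2-|x_i-b_i|^2$. This must be nonnegative, so $|b_i|\leq2|x_i|$. On $\supp\gamma_i$ we have
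$$u_0(y)=u_0(y)-u_{x_i}(y)=2x_i\cdot y-u_{x_i}(0)\leq2x_i\cdot y.$$
Hence $\int u_0\,d\gamma_i\leq4|x_i|^2$ for all $i\leq j$. By Markov's inequality, $\gamma_i(Z_0(8\rho^2))\geq1/2$ whenever $|x_i|\leq\rho$.
\end{proof}

Call $R>0$ \emph{admissible} if $u_0(y)\geq(|y|^2-R^2)/2$ on $\Omega$. In that case, for $x\in\Omega$ with $|x|\leq R$,
$$|2x\cdot y|\leq4R^2+|y|^2/4\leq5R^2+u_0(y)/2.$$
So the minimum of $u_0(y)-2x\cdot y$ over $\Omega$ lies in $[-5R^2,0]$, and
$$u_0/2-5R^2\leq u_x\leq3u_0/2+10R^2\qquad\mbox{on }\Omega.$$
Using also $p(0)=\phi(0)$, we obtain
\begin{equation}\label{engulf}
Z_0(R^2)\subset Z_x(12R^2)\subset B(0,9R),\qquad\phi(0)-\phi(x)\leq u_x(0)\leq10R^2.
\end{equation}

\subsection{Moving mass through sections.}
The next estimate does not depend on the shape of the section.

\begin{lemma}\label{entropy}
Let $g$ be supported in $Z=Z_x(t)$, with $\int g=0$ and $|g|\leq jf_0/3$. There is a plan from $\nu_j$ to $j\mu+g\,dy$ with excess at most $\frac{3t}{jf_0}\int g^2$.
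\end{lemma}

\begin{proof}
Let $U=u_x/t$ and $\omega=jf_0e^{-U}\mathbf 1_Z$, so that $jf_0/3<\omega\leq jf$ on $Z$. Let $S:Z\to Z$ be the Brenier map from $\omega$ to $\omega+g$. It satisfies $\omega=(\omega+g)(S)\det\nabla S$ almost everywhere \cite{mccann}. Since $\log\det\nabla S\leq\operatorname{tr}\nabla S-d$,
\begin{align*}
\int_Z(\omega+g)\log\frac{\omega+g}{\omega}&=\int_Z\big(U(S)-U-\log\det\nabla S\big)\,\omega\\
&\geq\int_Z\big(U(S)-U-\operatorname{div}(S-\id)\big)\,\omega\\
&\geq\int_Z\big(U(S)-U-\nabla U\cdot(S-\id)\big)\,\omega.
\end{align*}
The last step is an integration by parts. It uses that the pointwise divergence of the monotone map $S$ is at most the distributional one, and that $S-\id$ has nonpositive outer normal component on the boundary of the convex set $Z$.

The left side is at most $\int g^2/\omega$, because $\log(1+s)\leq s$ and $\int g=0$. By \eqref{bregman}, the right side equals $t^{-1}\int u_{X(y)}(S(y))\,\omega(y)\,dy$. The plan $(X,\id)_\#(j\mu-\omega)+(X,S)_\#\omega$ has the required properties.
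\end{proof}

A \emph{chain} of length $N\geq1$ is a list of $N+1$ sections in which any two consecutive ones are nested, in either direction, and have heights within a factor $12$ of each other.

\begin{lemma}\label{chain}
Let $K,h>0$. Suppose every section in a chain of length $N$ has height $t\geq h$ and size at least $36KN^2t/h$. Let $\sigma_0,\dots,\sigma_N$ be the uniform probability measures on these sections. There is a plan from $\nu_j$ to $j\mu+K(\sigma_0-\sigma_N)$ with excess at most $Kh$.
\end{lemma}

\begin{proof}
Let $g_i$ be the density of $NK(\sigma_{i-1}-\sigma_i)$. Let $t$ and $V$ be the height and size of the smaller of these two sections. Then $|g_i|\leq jf_0NK/V\leq jf_0/3$ and $\int g_i^2\leq jf_0N^2K^2/V$. Lemma \ref{entropy}, applied in the larger section, gives a plan with excess at most $36tN^2K^2/V\leq Kh$. Average these $N$ plans.
\end{proof}

We say that $x$ \emph{conducts} on $[h,H]$ if
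$$V_x(t)\geq C_0\log^2(2H/h)\cdot t/h\qquad\mbox{for all }h\leq t\leq H,$$
where $C_0$ is a sufficiently large absolute constant. The greedy choice forces conducting locations to be almost as expensive as $x_j=0$.

\begin{lemma}\label{move}
Let $R$ be admissible, $x\in\Omega$, $|x|\leq R$ and $0<h\leq R^2$. If $0$ conducts on $[h,R^2]$ and $x$ conducts on $[h,12R^2]$, then $\phi(0)-\phi(x)\leq(d+2)h$.
\end{lemma}

\begin{proof}
Go from $Z_0(h)$ up to $Z_0(R^2)$ by factors of at most two in the height. Pass to $Z_x(12R^2)$ using \eqref{engulf}, and go down in the same way to $Z_x(h)$. This chain has length $O(\log(2R^2/h))$, so Lemma \ref{chain} applies with $K=2$. Average the resulting plan with the optimal one. We obtain a plan from $\nu_j$ to $j\mu+\sigma_0^h-\sigma_x^h$ with excess at most $h$. It dominates $(X,\id)_\#\sigma_0^h$, because $\sigma_0^h\leq j\mu/2$. Subtracting this part leaves a plan from $\nu_j-\xi$ to $j\mu-\sigma_x^h$, where $\xi=X_\#\sigma_0^h$.

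We now let $\xi$ take over the work of the point $0$. For every $z\in\Omega$, the divergence theorem and the convexity of $\Omega$ give
$$\int_{Z_0(h)}\nabla u_0\cdot(y-z)\,dy=-\int_\Omega\nabla(h-u_0)_+\cdot(y-z)\,dy\leq d\int_\Omega(h-u_0)_+\leq dh\,|Z_0(h)|.$$
Together with \eqref{bregman} this shows $\int u_{x'}(z)\,d\xi(x')\leq u_0(z)+dh$. Writing $a=\xi(\{0\})$, we get
$$\int u_{x'}(z)\,d(\xi-a\delta_0)(x')\leq(1-a)u_0(z)+dh.$$
Our plan contains a part $(1-a)\delta_0\otimes\zeta$ with $\zeta$ a probability measure. Replace it by $(\xi-a\delta_0)\otimes\zeta$. The first marginal becomes $\nu_{j-1}$, and the excess grows by at most $dh$.

Finally add $\delta_x\otimes\sigma_x^h$. The result is a plan from $\nu_{j-1}+\delta_x$ to $j\mu$ with excess at most $(d+2)h$. Its cost is at most $jw_j^2+\phi(x)-\phi(0)+(d+2)h$. By \eqref{greedy}, its cost is at least $jw_j^2$.
\end{proof}

We record a consequence. Let $R$ be admissible and $|x|\leq R$. By \eqref{doubling} and \eqref{engulf},
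\begin{equation}\label{lower}
V_x(t)\geq\left(\frac{t}{12R^2}\right)^dV_0(R^2)\qquad(0<t\leq12R^2).
\end{equation}
Lemma \ref{move} with $h=\kappa R^2/(d+2)$ therefore shows, for $0<\kappa\leq1$ and a suitable $C$,
\begin{equation}\label{depth}
V_0(R^2)\geq C\kappa^{-d}\log^2(2/\kappa)\quad\Longrightarrow\quad\phi(0)-\phi(x)\leq\kappa R^2.
\end{equation}

\subsection{The cheap set is small.}
For $0<\varepsilon\leq1/2$ and $L\geq0$, define
$$A(\varepsilon,L)=\big\{y\in\Omega:\ p(y)+\varepsilon|y|^2<\phi(0)-L\big\}.$$
Equivalently, $u_0(y)<(1-\varepsilon)|y|^2-L$. In particular, this set does not contain $0$.

\begin{lemma}[Basic Form]\label{basic}
Suppose $A(\varepsilon,0)$ is nonempty, and let $R=\sup\{|y|:y\in A(\varepsilon,0)\}$. Then $R$ is admissible and
$$j\mu(A(\varepsilon,0))\leq CV_0(R^2)\leq C'\varepsilon^{-d}\log^2(1/\varepsilon).$$
\end{lemma}

\begin{proof}
For $|y|>R$ we have $u_0(y)\geq|y|^2/2$, so $R$ is admissible. Also $A(\varepsilon,0)\subset Z_0(R^2)$. The closure of $A(\varepsilon,0)$ contains a point $x$ with $|x|=R$, and $\phi(x)\leq p(x)\leq\phi(0)-\varepsilon R^2$. So the hypothesis of \eqref{depth} fails for $\kappa=\varepsilon/2$.
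\end{proof}

\begin{lemma}[Main Lemma]\label{main}
For every $\beta>0$ there are $\eta=\eta(d,\beta)\in(0,\beta)$ and $Q_0=Q_0(\Omega,f,\beta)$ with the following property. If $Q\geq Q_0$, $L>0$ and
\begin{equation}\label{dense}
V_0(\tau L)\geq Q^{-\eta}(Q\tau)^{d/2}\qquad\mbox{whenever }1\leq\tau\leq Q^2\mbox{ and }\tau L\leq1,
\end{equation}
then $j\mu(A(1/Q,L))\leq Q^\beta$.
\end{lemma}

\begin{proof}
Let $\eta$ be small in terms of $d$. Write $a\lessapprox b$ if $a\leq Q^{C_d\eta}b$ for all $Q$ beyond a threshold depending on $\Omega,f,\eta$, where $C_d$ depends only on $d$. It suffices to prove $j\mu(A)\lessapprox1$ for $A=A(1/Q,L)$. We may assume that $A$ is nonempty. Let $R$ be the radius in Lemma \ref{basic} for $\varepsilon=1/Q$. Points of $A$ satisfy $|y|^2>L$, so $L<R^2\leq1$.

\emph{Step 1: the wells are shallow.} Apply \eqref{dense} with $\tau=\min\{R^2/L,Q^2\}$ and compare with Lemma \ref{basic}. This gives $\tau\lessapprox Q$. Hence $\tau=R^2/L$, and $V_0(R^2)\gtrapprox(R^2/L)^d$. By \eqref{lower},
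\begin{equation}\label{fat}
V_x(t)\gtrapprox(t/L)^d\qquad(|x|\leq R,\ t\leq12R^2).
\end{equation}
Put $\kappa=Q^{C_d\eta}L/R^2$ with a sufficiently large $C_d$, and put $D=10\kappa R^2$. Then $L\leq D\lessapprox L$. We have $\phi(0)-\phi(x)\leq D$ for $|x|\leq R$: this follows from \eqref{depth} if $\kappa\leq1$, and from \eqref{engulf} otherwise. Since $p<\phi(0)$ on $A$,
\begin{equation}\label{near}
u_x(y)\leq|x-y|^2+D\qquad(x,y\in A).
\end{equation}

\emph{Step 2: the wells are narrow.} Let $h=L/(d+2)$. By \eqref{dense}, \eqref{doubling} and $d\geq2$, we have $V_0(t)\geq cQ^{1-\eta}t/h$ on $[h,R^2]$. Thus $0$ conducts on this interval. Every $x\in A$ has $\phi(0)-\phi(x)>L$, so by Lemma \ref{move} it does not conduct on $[h,12R^2]$. This means that $V_x(t)\lessapprox t/L$ for some $t$ in that interval. Comparing with \eqref{fat} and using $d\geq2$ again gives $t\lessapprox L$. Hence $V_x(h)\leq V_x(t)\lessapprox1$, and \eqref{doubling} yields
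\begin{equation}\label{thin}
V_x(t)\lessapprox(t/L)^d\qquad(x\in A,\ t\geq L).
\end{equation}

\emph{Step 3: the wells are far apart.} Let $x,y\in A$ with $\rho=|x-y|>\sqrt D$, and note that $\rho\leq2R$. By \eqref{near}, the section $Z_x(2\rho^2)$ contains the segment $[x,y]$. It also contains a copy $Y$ of $Z_x(12R^2)$ scaled by $\rho^2/(6R^2)$. By \eqref{fat} and \eqref{engulf},
$$jf_0|Y|\gtrapprox(\rho^2/L)^d,\qquad\operatorname{diam}Y\leq3\rho^2/R.$$
The set $\frac12Y+\frac12[x,y]\subset Z_x(2\rho^2)$ contains at least $R/(3\rho)$ translates of $\frac12Y$ with disjoint interiors. Therefore
$$V_x(2\rho^2)\gtrapprox(R/\rho)(\rho^2/L)^d,$$
and \eqref{thin} forces $\rho\gtrapprox R$.

Since $A$ lies in a ball of radius $R$, a maximal subset of $A$ with mutual distances greater than $\sqrt D$ has $\lessapprox1$ elements. By \eqref{near}, the sections $Z_x(2D)$ of these elements cover $A$. Each has size $\lessapprox1$ by \eqref{thin}.
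\end{proof}

\subsection{The cost of one point.}
From now on $\beta=1/(2d+2)$, and $\eta$ is the corresponding exponent in the Main Lemma. Let $c_0>0$ be sufficiently small in terms of $\Omega$ and $f$.

\begin{proposition}
For $m<j\leq n$ we have
\begin{enumerate}
\item[(i)] $\Delta_j\leq Cj^{-2\beta}$.
\end{enumerate}
If moreover $j<n$ and $Q\geq n/(c_0(n-j))$, then
\begin{enumerate}
\item[(ii)] $\Delta_j\leq CQ^6n^{-2/d}$;
\item[(iii)] $\Delta_j\leq5L$ for every $0<L\leq Q^{-2\beta}$ that satisfies \eqref{dense}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The radius $R=1$ is admissible. Since $Z_0(2)=\Omega$, we have $V_0(1)\geq cj$. Use \eqref{depth} with $\kappa=j^{-1/(d+1)}$ for large $j$, and \eqref{engulf} for the remaining $j$. This gives $p\geq\phi\geq\phi(0)-Cj^{-2\beta}$ on $\Omega$. If $j<n$, apply Lemma \ref{compare} to $(\Phi,P)=(\phi,p)$ and to the optimal plan plus $K\delta_0\otimes\gamma_j$, with $K=1/j$. If $j=n$, weak duality for the pair $(\phi-\min_\Omega p,\ p-\min_\Omega p)$ gives $\Delta_n\leq\phi(0)-\min_\Omega p$.

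For the other two parts put $\varepsilon=1/Q$ and $\lambda=1-\varepsilon$. If $b\in\Omega$, the map $y\mapsto\lambda y+\varepsilon b$ sends $\Omega$ into itself and moves points by at most $\varepsilon$. As $f$ is positive and Lipschitz, it sends any measure bounded by $(1+\varepsilon)j\mu$ to a measure bounded by
\begin{equation}\label{density}
(1+C\varepsilon)j\mu\leq\tfrac12(n+j)\mu.
\end{equation}
We will also use the identity
\begin{equation}\label{identity}
|x-\lambda y-\varepsilon b|^2=\lambda|x-y|^2+\varepsilon|x-b|^2-\lambda\varepsilon|y-b|^2.
\end{equation}

(ii) We compress the cells and push them away from $0$. Let $0<\theta\leq1$ and $B=\theta\Omega\subset\Omega$. For each location $x\in\{x_1,\dots,x_j\}$ choose $b(x)\in B$ maximizing $x\cdot b$, with $b(0)=0$. Define
$$\Phi(x)=\lambda\phi(x)+\varepsilon\big(|x|^2-2x\cdot b(x)\big),\qquad P(z)=\max_{i\leq j}\big(\Phi(x_i)-|x_i-z|^2\big).$$
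For $z=\lambda y+\varepsilon b$ with $y\in\Omega$ and $b\in B$, \eqref{identity} gives
$$\Phi(x)-|x-z|^2=\lambda p(y)+\lambda\varepsilon|y-b|^2-\varepsilon|b|^2-\big[\lambda u_x(y)+2\varepsilon\,x\cdot(b(x)-b)\big].$$
The bracket is nonnegative, and it is the only term on the right that depends on $x$. Whenever it vanishes, $x$ attains the maximum in $P(z)$ and
\begin{equation}\label{price}
P(z)\geq\lambda\big(p(y)+\tfrac\varepsilon2|y|^2\big)-\theta^2.
\end{equation}
Here we used $|y-b|^2\geq|y|^2/2-|b|^2$ and $|b|\leq\theta$.

Push the optimal plan forward by $(x,y)\mapsto(x,\lambda y+\varepsilon b(x))$. The bracket vanishes along this plan. The maximizing location in $P(z)$ is almost everywhere unique, so the images belonging to different locations do not overlap. Thus the second marginal obeys the bound \eqref{density}. Now add $\delta_0\otimes\frac12(n-j)\mu|_{\varepsilon B}$, whose mass is
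$$K\geq cn\varepsilon^{d+1}\theta^d.$$
This part corresponds to $x=y=0$, where the bracket also vanishes.

We have built a plan as in Lemma \ref{compare} with $\int r\,d\pi=0$. By \eqref{price}, the mass it sends to $\{P<\Phi(0)-\theta^2\}$ comes from $A(\varepsilon/2,0)$. By Lemma \ref{basic}, this mass is at most $C\varepsilon^{-d-1}$. That is at most $K/2$ if we take $\theta=C(Q^{2d+2}/n)^{1/d}$ with a large $C$. Hence $\Delta_j\leq\theta^2\leq CQ^6n^{-2/d}$. If this $\theta$ exceeds $1$, the same bound follows from $\Delta_j\leq1$.

(iii) Let $K=4Q^\beta$ and $H=Q^{2\beta}L\leq1$. Recall that $Q\geq1/c_0$ is large. By \eqref{dense}, $V_0(t)\geq Q^{1-\eta}t/L$ on $[L,H]$. In particular $V_0(H)\geq KQ$, so $K\sigma_0^H\leq\varepsilon j\mu$.

Apply Lemma \ref{chain} with $h=L$ to a chain of length $O(\log Q)$ from $Z_0(H)$ down to $Z_0(L)$. Add $K\delta_0\otimes\sigma_0^L$ to the resulting plan. We obtain a plan from $\nu_j+K\delta_0$ to $j\mu+K\sigma_0^H\leq(1+\varepsilon)j\mu$ with excess at most $2KL$. Let $\pi$ be its image under $(x,y)\mapsto(x,\lambda y)$. Then $\pi_2\leq n\mu$ by \eqref{density}. Define
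$$\Phi(x)=\lambda\phi(x)+\varepsilon|x|^2,\qquad P(\lambda y)=\lambda\big(p(y)+\varepsilon|y|^2\big)\quad(y\in\mathbb R^d).$$
By \eqref{identity}, $r(x_i,\lambda y)=\lambda u_{x_i}(y)\geq0$, and so $\int r\,d\pi\leq2KL$. By the Main Lemma,
$$\pi_2(\{P<\Phi(0)-\lambda L\})\leq(1+\varepsilon)j\mu(A(\varepsilon,L))\leq K/2.$$
Lemma \ref{compare} gives $\Delta_j\leq5L$.
\end{proof}

\subsection{Proof of Theorem 1.}
It remains to count the steps at which \eqref{dense} fails.

\begin{lemma}\label{count}
For $0<\rho\leq1$, $N>0$ and $s\geq1$,
$$\#\{j:\ n-2s<j\leq n,\ N_j(\rho)\leq N\}\leq\frac{CN}{n\rho^d}\left(s+\frac{nw_n^2}{\rho^2}\right).$$
\end{lemma}

\begin{proof}
By convexity there is $c_1>0$ with $\mu(B(x,\rho/4))\geq2c_1\rho^d$ for all $x\in\Omega$. The claim is trivial if $N\geq c_1n\rho^d$, so assume the opposite.

Let $J$ be the set being counted. Select its largest element $j$, delete all $i\in J$ with $|x_i-x_j|\leq\rho$, and repeat. Each round deletes at most $N$ indices. We obtain $a\geq\#J/N$ selected points at mutual distances greater than $\rho$. The balls of radius $\rho/2$ around them are disjoint, and together they contain at most $aN+2s$ of the points $x_1,\dots,x_n$. The concentric balls of radius $\rho/4$ have total $n\mu$-mass at least $2ac_1n\rho^d$. So every plan from $\nu_n$ to $n\mu$ moves mass at least $ac_1n\rho^d-2s$ over a distance of at least $\rho/4$. Hence $ac_1n\rho^d\leq2s+16nw_n^2/\rho^2$.
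\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $M=n^{1/d}w_n$, so that $M\geq c$. For each power of two $s$ with $1\leq s\leq k$, let
$$I_s=\{j>m:\ s\leq n-j<2s\},\qquad Q=\frac{n}{c_0s}.$$
These blocks cover all greedy steps except $j=n$.

For $j\in I_s$ we have $j\geq n/(4s)$, so part (i) of the Proposition gives $\Delta_j\leq CQ^{-2\beta}$. Together with part (iii), this yields a constant $C_1$ such that, for every $L>0$, the inequality $\Delta_j>C_1L$ forces \eqref{dense} to fail at step $j$. In that case round the offending $\tau$ down to a power of two and put $\rho^2=\tau L/8$. Lemma \ref{neigh} gives
$$N_j(\rho)\leq CQ^{-\eta}(Q\tau)^{d/2}.$$
There are $O(\log Q)$ possible values of $\tau$. By Lemma \ref{count},
$$\#\{j\in I_s:\Delta_j>C_1L\}\leq C\log Q\cdot\frac{Q^{d/2-\eta}}{nL^{d/2}}\left(s+\frac{nw_n^2}{L}\right).$$
Substitute $L=zQn^{-2/d}$ and write $\delta=Q^{-\eta/2}$. The right side is at most
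$$Cs\,\delta z^{-d/2}(1+M^2/z).$$
The left side is also at most $s$, and by part (ii) it vanishes for $z>CQ^5$. Integrating over $L$, we find
\begin{align*}
\sum_{j\in I_s}\Delta_j&\leq Cn^{1-2/d}\int_0^{CQ^5}\Big(\min\{1,\delta z^{-d/2}\}+\min\{1,\delta M^2z^{-1-d/2}\}\Big)\,dz\\
&\leq Cn^{1-2/d}\Big(\delta^{2/d}\log Q+(\delta M^2)^{2/(d+2)}\Big)\\
&\leq Cn^{1-2/d}MQ^{-\alpha},\qquad\mbox{where }\alpha=\frac{\eta}{d+2}.
\end{align*}
The last step uses $M\geq c$ and $4/(d+2)\leq1$. The sum over $s$ is geometric. Also $\Delta_n\leq Cn^{-2\beta}\leq Cn^{1-2/d}M(k/n)^\alpha$ by part (i). Thus \eqref{tele} gives
$$w_n^2-T(\nu_m)/n\leq C(k/n)^\alpha n^{-1/d}w_n.$$
Dividing by $w_n+\sqrt{T(\nu_m)/n}\geq w_n$, we obtain
\begin{equation}\label{final}
w_n\leq\sqrt{T(\nu_m)/n}+C(k/n)^\alpha n^{-1/d}.
\end{equation}
The first term on the right is at most $\opt_n$.
\end{proof}

\subsection{Proof of Theorem 2.}
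\begin{proof}
For a measure $\nu$ on $[0,1]$ of mass at most $n$, let
$$E(\nu)=\min_S\int_0^1\big((\nu+S)([0,x])-nx\big)^2dx,$$
where $S$ ranges over the nonnegative measures on $[0,1]$ for which $\nu+S$ has mass $n$. Then $E(\nu_n)=n^2w_n^2$ and $E(\nu_m)\leq n^2\opt_n^2$.

Fix $m<j\leq n$ and write $z=x_j$, $s=n-j$ and
$$G(x)=\nu_{j-1}([0,x])+\tfrac12-jx.$$
Up to a constant, the squared discrepancy after inserting $z$ is $2\int_z^1G$. The greedy rule therefore says that
\begin{equation}\label{oned}
\int_z^xG\leq0\qquad\mbox{for all }x\in[0,1].
\end{equation}

The function $e(t)=E(\nu_{j-1}+t\delta_z)$ is nondecreasing on $[0,1]$. It is Lipschitz, as one sees by moving a part of $S$ to $z$. Fix $0<t<1$ and a minimizer $S$, which has mass $s+1-t$. Put
$$r(x)=(\nu_{j-1}+t\delta_z+S)([0,x])-nx,\qquad U(x)=\int_x^1r.$$
The first variation shows that $S$ is supported where $U$ is minimal. If $t'<t$ and $S'$ is a minimizer for $t'$, convexity of the square gives
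$$e(t')-e(t)\geq2\int U\,d\big((t'-t)\delta_z+S'-S\big)\geq-2(t-t')\big(U(z)-\min U\big).$$
So $e'(t)\leq2(U(z)-\min U)$ wherever the derivative exists. We claim that
\begin{equation}\label{claim}
2\big(U(z)-\min U\big)\leq\max_{0\leq\ell\leq1}\,(t\ell-s\ell^2).
\end{equation}
This is clear if $z\in\supp S$. Otherwise put $\kappa=S([0,z])-\frac12-sz$. On the component of $[0,1]\setminus\supp S$ that contains $z$,
$$r(x)=G(x)+\kappa+t\mathbf 1_{x\geq z}-s(x-z).$$

Suppose $\kappa\leq-t/2$. Then $S$ has mass to the right of $z$, since otherwise $\kappa\geq\frac12-t>-t/2$. Let $z+\ell$ be the nearest point of $\supp S$ on that side. By \eqref{oned},
$$U(z)-\min U=\int_z^{z+\ell}r\leq\frac{t\ell-s\ell^2}{2}.$$
Suppose instead $\kappa>-t/2$. Then $S$ has mass to the left of $z$, since otherwise $\kappa\leq-\frac12$. If $z-\ell$ is the nearest point of $\supp S$ on that side, \eqref{oned} gives
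$$U(z)-\min U=-\int_{z-\ell}^zr\leq-\kappa\ell-\frac{s\ell^2}{2}\leq\frac{t\ell-s\ell^2}{2}.$$
This proves \eqref{claim}.

Hence $e'(t)\leq t^2/(4s)$ if $s\geq1$, and $e'(t)\leq t$ if $s=0$. Integrating over $t$ and summing over $j$,
$$E(\nu_n)-E(\nu_m)\leq\frac12+\sum_{s=1}^{k-1}\frac1{12s}\leq1+\frac{\log k}{12}.\qedhere$$
\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
It suffices to show $\mathbb E\,T(\nu_m)\leq C_\delta n^{1-2/d}$. For $d\geq2$ the claim then follows from \eqref{final}. For $d=1$, the identity $W_2^2(\rho,dx)=\int_0^1(\rho([0,x])-x)^2dx$ extends by approximation to all probability measures $\rho$ on $[0,1]$. Taking for $S$ the part of $n\mu$ left unused in $T(\nu_m)$ gives $E(\nu_m)\leq nT(\nu_m)$, and the claim follows from \S2.7.

Start with the smallest dyadic cubes $F$ that satisfy $n|F|\geq1$. Inside each, match as much of $\nu_m$ to $n\mu$ as possible. This costs at most $Cn^{1-2/d}$. Pass to the parent cubes, match as much of the remaining mass as possible, and continue up to $[0,1]^d$. After $F$ has been treated, the unmatched part of $\nu_m$ in $F$ has mass $(\nu_m(F)-n|F|)_+$. Therefore
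$$T(\nu_m)\leq Cn^{1-2/d}+C\sum_{n|F|\geq1}|F|^{2/d}\big(\nu_m(F)-n|F|\big)_+.$$
The variable $\nu_m(F)$ is binomial with mean at most $n|F|/(1+\delta)$. By Chernoff's bound, the positive part has expectation at most $C_\delta e^{-c_\delta n|F|}$. The generation with $n|F|=a$ thus contributes at most $C_\delta n^{1-2/d}a^{2/d-1}e^{-c_\delta a}$. These terms are summable over the generations.
\end{proof}

\textbf{Remark.} The exponent $\alpha$ produced by the proof is small, and we have not tried to optimize it. The argument relies on the quadratic cost through the convexity of the functions $u_x$. We do not know whether Theorem \ref{thm1} holds for greedy minimization of $W_p$ with $p\neq2$.

\end{document}
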